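# ON THE JOINT SPECTRA OF SUMS AND PRODUCTS OF ANY NUMBER OF ORTHOGONAL PROJECTIONS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The additive and multiplicative Schwarz methods on $n$ subspaces are governed by the sum $S$ of the orthogonal projections and by the product $E$ of their complements. For $n=2$, Bjørstad and Mandel expressed one spectrum through the other. We characterize the pairs of eigenvalue lists of $S$ and $E$ for every $n$ and all prescribed finite dimensions of the subspaces, real or complex. Apart from the requirement $S\ge0$, a pair occurs exactly when it consists of two sections of a polynomial in two variables that satisfies a real-root condition and a Newton polygon condition. When the dimensions are left free, the limits of the normalized power sums of the eigenvalues are characterized by linear conditions on a plurisubharmonic function. It follows that the best dimension-independent constant in a polynomial trace inequality between $S$ and $E$, with rational coefficients, is computable. We also find all dimensions for which the spectrum of $S$ determines that of $E$.

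**AMS(MOS):** 15A18, 15A29, 65F10, 65N55, 46L10

**Keywords:** Orthogonal Projections, Schwarz Methods, Inverse Eigenvalue Problems, Hyperbolic Polynomials, Trace Inequalities.

## 1. Introduction.

Let $P_1,\dots,P_n$ be the orthogonal projections onto subspaces $V_1,\dots,V_n$ of a Hilbert space. The parallel and the sequential Schwarz methods lead to the operators

$$S=P_1+\dots+P_n,\qquad E=(I-P_n)\cdots(I-P_1).$$

For $n=2$, Bjørstad and Mandel [3] described the spectrum of $S$ completely: apart from $0$, $1$ and $2$, it consists of the numbers $1\pm c$ with $c^2\in\sigma(E)$. See also [15], and Young's relation for two-cyclic matrices [20]. Most decompositions in use have more than two subspaces. The general results known for them concern norms and extreme eigenvalues; cf. [1, 6, 13, 19]. To our knowledge, the possible pairs of spectra have not been characterized.

We give such a characterization for all $n$ in finite dimensions. Both spectra lie on one plane algebraic curve, and we determine exactly which curves occur. The Hermitian form of the Helton–Vinnikov theorem [9] gives the case of one-dimensional complex subspaces, whose number then equals the size of the problem. For three subspaces of equal dimension, a change of variables leads to the rotation invariant curves of Pasley Simon and Vinzant [14]. The new point is that the number of subspaces and all their dimensions can be prescribed. Speyer [18] used curves in a similar way for Horn's problem on sums of Hermitian matrices.

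We then show that the criterion becomes linear as the dimensions grow. The proof also shows that the traces of the powers of $S$ and $E$ in any tracial von Neumann algebra are limits of the same normalized traces for matrices. This yields sum of squares certificates for polynomial trace inequalities between the two methods, and an algorithm for the best constants. As a by-product, we extend the theorem of Bercovici et al. [2] that Horn's inequalities hold in all finite factors.

Two limitations should be noted. The finite dimensional criterion asks for the existence of a polynomial and is not a finite list of inequalities. The limiting criterion concerns power sums. These determine the limiting eigenvalue distribution of $S$, but in general neither that of the nonnormal operator $E$ nor its spectral radius.

In Section 2, we introduce the polynomial that contains both spectra, and in Section 3 we characterize it. Section 4 treats large dimensions. Section 5 applies the theory to two subdomains with a coarse space.

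## 2. Additive and multiplicative algorithms.

Let $H$ be a finite dimensional Hilbert space over $\mathbb F=\mathbb R$ or $\mathbb C$. In applications, its inner product is the energy product. The additive method has the preconditioned operator $S$. The multiplicative method with relaxation parameter $\omega$ transforms the error by

$$E_\omega=(I-\omega P_n)\cdots(I-\omega P_1),\qquad E_1=E.$$

Put $d_i=\dim V_i$ and $m=\sum d_i$. The subspaces may overlap. On $(\sum V_i)^\perp$ we have $S=0$ and $E_\omega=I$. By enlarging or shrinking this trivial part, *we assume $\dim H=m$*, except in Corollary 4.5.

Let $J:V_1\times\dots\times V_n\to H$ be the summation map. Then

$$S=JJ^*,\qquad G=J^*J=I+L+L^*, \tag{2.1}$$

where $L$ is strictly block lower triangular with block sizes $d_1,\dots,d_n$. Conversely, every such $L$ with $I+L+L^*\ge0$ comes from subspaces of these dimensions. Indeed, $J=G^{1/2}$ is isometric on each block, and we take the images of the blocks.

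We call

$$F(\lambda,z)=\det(\lambda I+zL+L^*)=\sum_{k,j}f_{kj}\,\lambda^{m-k}z^j \tag{2.2}$$

the *spectral polynomial* of the subspaces. This determinant is familiar from the theory of overrelaxation [20].

**LEMMA 2.1.** *For $\omega\ne0$,*

$$\det(S-\sigma I)=F(1-\sigma,1),\qquad \det(zI-E_\omega)=\omega^mF\Big(\frac{z+\omega-1}{\omega},z\Big).$$

*In particular, $\det(zI-E)=F(z,z)$.*

*Proof.* Since $J$ is square, $S$ and $G$ have the same characteristic polynomial. The corrections in a sweep starting from the error $u$ are $x_i=\omega P_i(u-\sum_{j<i}x_j)$. Thus $(I+\omega L)x=\omega J^*u$, and

$$I-E_\omega=\omega J(I+\omega L)^{-1}J^*. \tag{2.3}$$

As $\det(I+\omega L)=1$, we get $\det(zI-E_\omega)=\det\big((z-1)(I+\omega L)+\omega G\big)$, which is the second formula. ∎

## 3. The spectra of sums and products.

Let $F\in\mathbb F[\lambda,z]$ be monic of degree $m$ in $\lambda$, with coefficients numbered as in (2.2). Consider the following conditions.

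**(R)** If $|z|=1$ and $F(\lambda,z)=0$, then $\lambda/\sqrt z$ is real, that is, $\bar\lambda=\lambda/z$.

**(N)** $f_{kj}=0$ whenever $k>\sum_{i=1}^n\min(d_i,j)$.

**(P)** $F(\lambda,1)\neq0$ for $\lambda>1$.

**LEMMA 3.1.** *The spectral polynomial of subspaces of dimensions $d_1,\dots,d_n$ satisfies (R), (N) and (P).*

*Proof.* If $z=t^2$ and $|t|=1$, then $zL+L^*$ is $t$ times a Hermitian matrix. This gives (R). Condition (P) says that $G\ge0$.

The coefficient $f_{kj}$ is a sum over permutations of $k$ indices that use $j$ entries of $L$ and $k-j$ entries of $L^*$. The entries of $L^*$ move the block number strictly in one direction. Hence a cycle with a nonzero product uses an entry of $L$ between any visit to a block and its next visit to that block. At most $\min(d_i,j)$ of the $k$ indices therefore lie in block $i$, which proves (N). ∎

For the converse we need a determinantal representation with control of the Jordan form of $L$. For integers $r\geq1$, put

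$$\deg_rF=\max\{k-rj:\ f_{kj}\ne0\}.$$

This weighted degree is additive under multiplication of monic polynomials, also when their coefficients are Puiseux series in $z$.

The use of spectral factorization in the next proof is due to Grinshpan et al. [7]; see also Hanselka [8] for an approach through ideals. We apply it to an integral closure, which gives the rank formula.

**LEMMA 3.2.** *If $F$ satisfies (R), then there is an $m\times m$ matrix $L$ over $\mathbb F$ such that*

$$F=\det(\lambda I+zL+L^*),\qquad \operatorname{rank}L^r=\deg_rF\quad(r\ge1).$$

*Proof.* The irreducible factors of $F$ can be taken monic in $\lambda$, and they inherit (R). Taking direct sums, we may assume that $F$ is irreducible over $\mathbb F$.

Let $\mathcal O$ be the integral closure of $\mathbb F[z]$ in the field $\mathbb F(z)[\lambda]/(F)$. It is a Dedekind domain and a free $\mathbb F[z]$-module with a basis $b_1,\dots,b_m$. Let $C(z)$ be the matrix of multiplication by $\lambda$ in this basis. It is a matrix polynomial with $\det(\lambda I-C(z))=F$.

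The matrix $C(0)$ represents multiplication by $\lambda$ on $\mathcal O/z\mathcal O=\bigoplus\mathcal O/\mathfrak p^{e}$. Here $\mathfrak p$ runs over the primes above $z$, and $e$ is the ramification index of $\mathfrak p$. Let $f$ be the residue degree of $\mathfrak p$ and $v$ the order of $\lambda$ at $\mathfrak p$. Multiplication by $\lambda^r$ has rank $f\max(e-rv,0)$ on this summand. The prime $\mathfrak p$ accounts for $ef$ of the Puiseux roots $\lambda_i(z)$ of $F$ at $z=0$, each of order $v/e$. Consequently,

$$\operatorname{rank}C(0)^r=\sum_{i=1}^m\max(1-r\operatorname{ord}\lambda_i,0)=\sum_{i=1}^m\deg_r(\lambda-\lambda_i(z))=\deg_rF. \tag{3.1}$$

For all but finitely many $z$ on the unit circle, $F(\cdot,z)$ has distinct roots $\lambda_1,\dots,\lambda_m$, and the matrix $X=(b_k(\lambda_i,z))_{i,k}$ is defined and invertible. It satisfies $XC=\Lambda X$ with $\Lambda=\operatorname{diag}(\lambda_i)$. Let $\bar b_k$ be $b_k$ with conjugated coefficients. By (R),

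$$(X^*X)_{kl}=\sum_i\bar b_k(\lambda_i/z,1/z)\,b_l(\lambda_i,z).$$

This expression is symmetric in the roots, so it is a rational function of $z$ over $\mathbb F$. If $\delta(z)$ is a common denominator, then $|\delta|^2X^*X$ agrees on the circle with a matrix Laurent polynomial.

We now use the matrix Fejér–Riesz theorem [16]. A matrix Laurent polynomial that is positive semidefinite on the circle, and not identically singular, equals $Y^*Y$ there, where $Y$ is a matrix polynomial invertible for $|z|<1$. The factor with $Y(0)>0$ is unique, so it has real coefficients if the data do.

Write $|\delta|^2X^*X=Y^*Y$ in this way and put $M=YCY^{-1}$. At all but finitely many points of the circle, $W=\delta XY^{-1}$ is unitary and $M=W^{-1}\Lambda W$. At these points,

$$M^*=M/z,\qquad \|M\|=\max_i|\lambda_i|.$$

The rational function $M$ has no poles in the open disk. It has none on the circle, since the roots of the monic polynomial $F$ are bounded there. The identity $M(z)=zM(1/\bar z)^*$ extends from the circle to all $z$. It shows that $M$ has no finite poles and is $O(|z|)$ at infinity. Hence $M(z)=M(0)+zM(0)^*$.

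Take $L=-M(0)^*$. Since $M(0)$ is similar to $C(0)$, the rank formula follows from (3.1). ∎

The following standard fact converts ranks into block sizes.

**LEMMA 3.3.** *Let $L$ be an $m\times m$ matrix, $m=\sum d_i$. Suppose that for $1\le r\le n$, $\dim\ker L^r$ is at least the sum of the $r$ largest $d_i$. Then, in some orthonormal basis, $L$ is strictly block lower triangular with block sizes $d_1,\dots,d_n$.*

*Proof.* The case $r=n$ gives $L^n=0$. If $p_1,p_2,\dots$ are the lengths of the Jordan chains, then $\dim\ker L^r=\sum_b\min(p_b,r)$. The assumption is thus the Gale–Ryser condition [17] for the existence of a zero-one matrix with row sums $p_b$ and column sums $d_i$.

Label the vectors $x,Lx,\dots$ of chain $b$ by the positions of the ones in row $b$, in increasing order. Let $Z_i$ be spanned by the vectors with labels at least $i$. Then $LZ_i\subset Z_{i+1}$, and the spaces $Z_i\ominus Z_{i+1}$ are the required blocks. ∎

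We can now state the first main result.

**THEOREM 3.4.** *Let $m=d_1+\dots+d_n$. A polynomial $F\in\mathbb F[\lambda,z]$, monic of degree $m$ in $\lambda$, is the spectral polynomial of subspaces over $\mathbb F$ of dimensions $d_1,\dots,d_n$ if and only if it satisfies (R), (N) and (P).*

*If only $m$ and $n$ are prescribed, and zero subspaces are allowed, then the same holds with (N) replaced by the condition that $f_{kj}=0$ for $k>nj$.*

*Proof.* Necessity is Lemma 3.1. For sufficiency, take $L$ from Lemma 3.2. Let $s_r$ be the sum of the $r$ largest $d_i$. Since $\sum_i\min(d_i,j)\le rj+m-s_r$, condition (N) gives $\operatorname{rank}L^r\le m-s_r$. Lemma 3.3 puts $L$ into the required block form. By (P), $I+L+L^*\ge0$, so $L$ comes from subspaces as in Section 2.

The condition in the second statement gives $L^n=0$. We then use the spaces $Z_i=\operatorname{ran}L^{i-1}$ to define the blocks. ∎

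Together with Lemma 2.1, this gives the possible pairs of spectra.

**COROLLARY 3.5.** *Lists $\sigma_1,\dots,\sigma_m\ge0$ and $z_1,\dots,z_m\in\mathbb C$ are the eigenvalues of $S$ and $E$, with algebraic multiplicities, for some subspaces over $\mathbb F$ of dimensions $d_1,\dots,d_n$ if and only if there is $F\in\mathbb F[\lambda,z]$, monic of degree $m$ in $\lambda$, that satisfies (R), (N) and*

$$F(\lambda,1)=\prod_i(\lambda+\sigma_i-1),\qquad F(z,z)=\prod_i(z-z_i).$$

*In particular, the set of possible pairs does not depend on the order of the dimensions.*

To recover the two-subspace theorem, note that (2.2) implies $f_{k,k-j}=\overline{f_{kj}}$. For $n=2$, condition (N) then leaves only the terms with $k=2j$. Thus $F$ is a product of factors $\lambda$ and $\lambda^2-c^2z$ with $0<c\le1$. Each quadratic factor gives the eigenvalues $1\pm c$ of $S$ and $0,c^2$ of $E$.

## 4. The case of large dimension.

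Condition (R) is nonlinear in $F$. We show that, in the limit, it can be replaced by linear conditions on $m^{-1}\log|F|$. In this section, $n\ge3$ and $\mathbb F=\mathbb C$.

A *tracial algebra* will mean a von Neumann algebra $\mathcal N$ with a faithful normal tracial state $\tau$. Let $P_1,\dots,P_n\in\mathcal N$ be projections with $\theta=\tau(S)>0$. Put $J=(P_1,\dots,P_n)$ and $L=(P_iP_j)_{i>j}$. We regard $L$ as an element of the corner of $M_n(\mathcal N)$ with unit $\operatorname{diag}(P_i)$ and tracial state $\tilde\tau(x)=\theta^{-1}\sum\tau(x_{ii})$. Formulas (2.1) and (2.3) remain valid.

Define the *moments* of the projections as the Laurent polynomials

$$c_k(t)=\tilde\tau\big(T(t)^k\big),\qquad T(t)=tL+t^{-1}L^*.$$

For subspaces as in Section 2, $\theta=1$ and $\tilde\tau=m^{-1}\operatorname{tr}$.

**LEMMA 4.1.** *For $j\ge1$, the numbers $\theta^{-1}\tau(S^j)$ and $\theta^{-1}\tau((I-E)^j)$ are finite linear combinations of the coefficients of $c_0,c_1,\dots$, with weights depending only on $j$ and $n$.*

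*Proof.* By (2.1) and (2.3), these numbers are $\tilde\tau((I+T(1))^j)$ and $\tilde\tau((I+(I+L)^{-1}L^*)^j)$. The first has the required form. For small $x,y$,

$$\frac{\partial}{\partial y}\tilde\tau\big(\log(I+xL+yL^*)\big)=\sum_{l\ge1}(-y)^{l-1}\,\tilde\tau\big(((I+xL)^{-1}L^*)^l\big).$$

The Taylor coefficients on the left are fixed multiples of coefficients of the $c_k$. The coefficient of $y^{l-1}$ on the right is a polynomial in $x$ of degree at most $(n-1)l$. Evaluating it at $x=1$ proves the second assertion. ∎

Let $\kappa\in(0,1]$ be rational, and write $\langle t\rangle=\max(|t|,|t|^{-1})^\kappa$. A *potential of slope $\kappa$* is a plurisubharmonic function $u(\mu,t)$ on $\mathbb C\times(\mathbb C\setminus\{0\})$ with the following properties.

**(A)** There are $R>0$ and Laurent polynomials $c_k$, called its coefficients, such that $c_k(-t)=(-1)^kc_k(t)$, $|c_k(t)|\le(R\langle t\rangle)^k$, and

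$$u(\mu,t)=\log|\mu|-\operatorname{Re}\sum_{k\ge1}\frac{c_k(t)}{k\mu^k}\qquad\text{for }|\mu|>R\langle t\rangle.$$

**(B)** $u$ is pluriharmonic near every point with $|t|=1$ and $\mu\notin\mathbb R$.

For $|t|=1$, the Riesz representation theorem gives $u(\mu,t)=\int\log|\mu-x|\,d\nu_t(x)$, where $\nu_t$ is a probability measure on $[-R,R]$ with moments $c_k(t)$. In particular, $\nu_{-t}$ is the reflection of $\nu_t$.

We need an approximation lemma. Its method is standard in several complex variables; cf. Duval and Sibony [5].

**LEMMA 4.2.** *Let $K\subset\mathbb C^2$ be compact and polynomially convex. Let $w$ be plurisubharmonic on $\mathbb C^2$ with $w(\zeta)\le D\log^+|\zeta|+C$, and let $w=\operatorname{Re}h$ near $K$ with $h$ holomorphic. For every $D'>D$, there are polynomials $q_d$ of degree at most $D'd$ such that $q_de^{-dh}\to1$ uniformly on $K$.*

*Proof.* Let $\chi$ be a smooth cutoff, equal to one near $K$ and compactly supported in the region where $w=\operatorname{Re}h$. By polynomial convexity, there are finitely many polynomials $p_l$ with $\max|p_l|<1$ on $K$ and $\max|p_l|>1$ on the support of $\bar\partial\chi$. Put $\psi=\eta\log\max(1/2,\max_l|p_l|)$, with $\eta>0$ so small that $w+\psi\le D'\log^+|\zeta|+C'$.

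Hörmander's theorem [10, Theorem 4.4.2], with the plurisubharmonic weight $2d(w+\psi)$, gives a solution of $\bar\partial v=e^{dh}\bar\partial\chi$ such that

$$\int|v|^2e^{-2d(w+\psi)}(1+|\zeta|^2)^{-2}\le\int|\bar\partial\chi|^2e^{-2d\psi}\le\int|\bar\partial\chi|^2.$$

The function $q_d=\chi e^{dh}-v$ is entire, and by this estimate it is a polynomial of degree at most $D'd$. On a fixed neighborhood of $K$, we have $\chi=1$ and $\psi\le-\delta<0$. There $ve^{-dh}$ is holomorphic with $L^2$ norm $O(e^{-\delta d})$, so it tends to zero uniformly on $K$. ∎

The next lemma turns a potential into matrices. The difficulty is that real roots and the Newton polygon condition must both hold exactly before Lemma 3.2 can be used.

**LEMMA 4.3.** *Let $u$ be a potential of slope $\kappa$. There is a sequence of square matrices $L$ such that, for every $|t|=1$, the eigenvalue distribution of $tL+t^{-1}L^*$ tends weakly to $\nu_t$. If $\kappa=1-2/n$, they can be chosen with $L^n=0$.*

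*Proof.* Write $\kappa=a/b$ with positive integers $a,b$, and fix $\varepsilon>0$.

(i) *Change of variables.* For $\zeta=(\alpha,\beta)$ with $\alpha\beta\ne0$, put

$$s=(\alpha\beta)^a,\qquad t=(\beta/\alpha)^b,\qquad w(\zeta)=\log|s|+u(s^{-1}-i+i\varepsilon,\,t).$$

With $\|\zeta\|=\max(|\alpha|,|\beta|)$, we have $|s|\le|s|\langle t\rangle=\|\zeta\|^{2a}$. Property (A) and the maximum principle in $\mu$ give $u\le\log(|\mu|+\langle t\rangle)+C$. Hence $w\le2a\log^+\|\zeta\|+C'$. In particular, $w$ extends plurisubharmonically across the coordinate axes.

Each $s^kc_k(t)$ is bounded by $(R\|\zeta\|^{2a})^k$ and is therefore a polynomial in $\zeta$. Substitution into (A) shows that $w$ is pluriharmonic near the origin and that $w(0)=0$.

(ii) *The compact set.* Let

$$K=\{\zeta:\ |\alpha|=|\beta|,\ |s+i/2|\le1/2\}.$$

Under $s=1/(\mu+i)$, the set $K\setminus\{0\}$ is mapped onto $\{\operatorname{Im}\mu\ge0,\ |t|=1\}$. By (B), $w$ is pluriharmonic near $K$. Since $K$ is star-shaped about the origin, $w=\operatorname{Re}h$ near $K$, with $h$ holomorphic and $h(0)=0$.

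The set $K$ is polynomially convex. Indeed, $|s+i/2|\le1/2$ holds on its polynomial hull. For $\delta>0$, the function $1/(s-i\delta)$ is a uniform limit of polynomials on this disk. The inequality $|\alpha|^{2a}\le|s-i\delta|$, valid on $K$, therefore holds on the hull. Letting $\delta\to0$ gives $|\alpha|\le|\beta|$ there, and the reverse inequality follows by symmetry.

(iii) *A polynomial without zeros in a half plane.* Let $\Gamma$ be the kernel of the homomorphism $(\alpha,\beta)\mapsto(s,t)$ of $(\mathbb C\setminus\{0\})^2$. This finite group acts by multiplication and preserves $K$, $w$ and $h$. Apply Lemma 4.2 with $D'=2a(1+\varepsilon)$, multiply the translates of $q_d$ under $\Gamma$, and normalize the value at the origin to one. With $N=|\Gamma|d$, we obtain invariant polynomials $q$ of degree at most $2a(1+\varepsilon)N$ such that

$$qe^{-Nh}\to1\quad\text{uniformly on }K. \tag{4.1}$$

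The invariant monomials are $s^kt^l=\alpha^{ak-bl}\beta^{ak+bl}$ with integers $k,l$. Those occurring in $q$ satisfy $|l|\le\kappa k$ and $k\le m$, where $m=\lfloor(1+\varepsilon)N\rfloor$. Regard $q$ as a function of $(s,t)$, and put

$$Q(\mu,t)=(\mu+i)^m\,q\big((\mu+i)^{-1},t\big).$$

Then $Q$ is monic of degree $m$ in $\mu$, and its coefficient of $\mu^{m-k}$ contains only powers $t^l$ with $|l|\le\kappa k$. By (4.1), for large $d$ and all $|t|=1$, the roots of $Q(\cdot,t)$ lie in the open lower half plane.

(iv) *Real roots.* Put $p(\mu,t)=\frac12\big(Q(\mu,t)+\overline{Q(\bar\mu,1/\bar t)}\big)$. It is monic and obeys the same restriction on the powers of $t$. For $|t|=1$ and real $\mu$, we have $p=\operatorname{Re}Q$. The continuous argument $\varphi(\mu)$ of $Q$ decreases from $m\pi$ to $0$ along the real line. Thus $p(\cdot,t)$ has $m$ real roots, of which $\varphi(\mu)/\pi+O(1)$ exceed $\mu$.

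For fixed $|t|=1$, the function $h$ on $K$ is given by

$$h=-\log(\mu+i)+\int\log(\mu+i\varepsilon-x)\,d\nu_t(x).$$

Indeed, both sides are holomorphic for $\operatorname{Im}\mu>0$, have the same real part, and vanish at infinity. By (4.1),

$$\varphi(\mu)=(m-N)\arg(\mu+i)+N\int\arg(\mu+i\varepsilon-x)\,d\nu_t(x)+o(1).$$

Consequently, the distribution function of the roots differs by at most $\varepsilon+o(1)$ from that of the convolution of $\nu_t$ with the Cauchy law of scale $\varepsilon$. This holds uniformly in $\mu$ and $t$. Letting $\varepsilon\to0$, with $d$ large enough for each $\varepsilon$, we obtain root distributions that tend to $\nu_t$ for every $|t|=1$.

(v) *Matrices.* The polynomial $\tilde p(\mu,t)=(-1)^mp(\mu,t)p(-\mu,-t)$ has the same limiting root distributions, because $\nu_{-t}$ is the reflection of $\nu_t$. Its monomials $\mu^{2m-k}t^l$ have $k+l$ even and $|l|\le\kappa k$. Hence

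$$F(\lambda,t^2)=t^{2m}\,\tilde p(-\lambda/t,t)$$

defines a polynomial $F$ that satisfies (R), and in which $j=(k+l)/2\ge(1-\kappa)k/2$. Lemma 3.2 gives $L$ with $\tilde p=\det(\mu I-tL-t^{-1}L^*)$. If $\kappa=1-2/n$, then $k\le nj$, so $L^n=0$. ∎

The following theorem is the second main result. By Lemma 4.1, it characterizes the joint limits of the normalized power sums of the eigenvalues of $S$ and $E$.

**THEOREM 4.4.** *Let $n\ge3$. For a sequence of Laurent polynomials $c_1,c_2,\dots$, the following are equivalent.*

*(i) It is a coefficientwise limit of moment sequences of $n$ subspaces of finite dimensional complex Hilbert spaces.*

*(ii) It is the moment sequence of $n$ projections in a tracial algebra.*

*(iii) It is the coefficient sequence of a potential $u$ of slope $1-2/n$ such that $u(\cdot,1)$ is harmonic near $(-\infty,-1)$.*

*Proof.* (i)⇒(ii). Along a subsequence, the normalized traces of all words in the projections converge. The GNS construction for the limiting trace gives a tracial algebra with $\theta=1$ and the prescribed moments.

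(ii)⇒(iii). Put $u=\log\Delta(\mu I-T(t))$, where $\log\Delta(x)=\tilde\tau(\log|x|)$ defines the Fuglede–Kadison determinant. Along a holomorphic family, $\log\Delta$ is plurisubharmonic [4], and it is pluriharmonic where the family is invertible. Since $T(t)$ is self-adjoint for $|t|=1$ and $T(1)\ge-I$, we obtain (B) and the condition at $t=1$.

A block diagonal similarity multiplies block $(i,j)$ of $T(t)$ by $|t|^{-2(i-j)/n}$. The off-diagonal blocks then have norms at most $|t|^{\pm(1-2|i-j|/n)}\le\langle t\rangle$. Thus $T(t)$ is similar to an operator of norm at most $n\langle t\rangle$, and the logarithmic series gives (A).

(iii)⇒(i). Take the matrices of Lemma 4.3 and denote their orders by $m$. Since $L^n=0$, they are strictly block lower triangular with respect to $n$ orthogonal spaces $X_i$. It remains to enforce $I+L+L^*\ge0$.

The measure $\nu_1$ is supported in $[-1,\infty)$. We may therefore choose $\delta\to0$ so slowly that the spectral subspace $B$ of $L+L^*$ for the eigenvalues below $-1-\delta$ has dimension $o(m)$. Compress $L$ to $\bigoplus_i(X_i\cap B^\perp)$ and divide by $1+\delta$. The new matrices are strictly block triangular and satisfy $I+L+L^*\ge0$, so they come from subspaces.

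The compression has codimension at most $n\dim B=o(m)$. By interlacing, it does not change the limiting distributions. Moreover, now $\|T(t)\|\le n$ for $|t|=1$. Hence the moments converge at every point of the circle, and therefore coefficientwise. ∎

We now turn to inequalities. For real polynomials $f$ and $g$, let $\gamma_n(f,g)$ be the largest constant such that

$$\operatorname{tr}f(S)+\operatorname{Re}\operatorname{tr}g(E)\ge\gamma_n(f,g)\dim H \tag{4.2}$$

for all finite dimensional $H$ and all $n$ subspaces. Real and complex spaces give the same constant, since a complex space may be regarded as a real one of twice the dimension. Let $\mathcal A_n$ be the unital complex $*$-algebra generated by $n$ symbols with the relations $P_i=P_i^*=P_i^2$. The separation argument below is that of Klep and Schweighofer [12].

**COROLLARY 4.5.** *For every $\gamma<\gamma_n(f,g)$, there is an identity in $\mathcal A_n$, with finite sums,*

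$$f(S)+\tfrac12\big(g(E)+g(E^*)\big)-\gamma I=\sum_lX_l^*X_l+\sum_l(Y_lZ_l-Z_lY_l). \tag{4.3}$$

*If $f$ and $g$ have rational coefficients, an algorithm computes $\gamma_n(f,g)$ from $n$, $f$ and $g$ to any prescribed accuracy.*

*Proof.* We first show that every tracial state $\tau$ on $\mathcal A_n$ satisfies

$$\tau(f(S))+\operatorname{Re}\tau(g(E))\ge\gamma_n(f,g). \tag{4.4}$$

Pass to the GNS algebra. If $\theta=\tau(S)=0$, all the projections vanish and (4.4) is clear. Otherwise, Theorem 4.4 and Lemma 4.1 give finite dimensional systems, with operators $S',E'$ on spaces of dimension $m$, such that for $j\geq1$,

$$\frac{\theta}{m}\operatorname{tr}S'^j\to\tau(S^j),\qquad\frac{\theta}{m}\operatorname{tr}(I-E')^j\to\tau((I-E)^j). \tag{4.5}$$

We must adjust the dimension of the ambient space to $m/\theta$. Fix $0<\delta<1$, and let $\Pi$ be the spectral projection of $S'$ for $[\delta,\infty)$. By (4.5), $\operatorname{rank}\Pi\le(1/\theta+o(1))m$. Since $P_i'\le S'$, we have $\|(I-\Pi)P_i'\|\le\sqrt\delta$. Replacing each subspace by its image under $\Pi$ thus changes its projection by at most $\sqrt\delta$ in norm.

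The new subspaces can be placed in a space of dimension $(1/\theta+o(1))m$; by taking direct sums, we may assume $m\to\infty$. The change of ambient space does not affect the traces in (4.5). Apply (4.2), pass to the limit, and let $\delta\to0$. This proves (4.4).

Let $\mathcal C$ be the cone of self-adjoint elements that have the form on the right of (4.3). The algebra $\mathcal A_n$ is spanned by unitaries, namely the products of the $I-2P_i$. Since $2I-U-U^*=(I-U)^*(I-U)$ for unitary $U$, the identity is an order unit for $\mathcal C$. If (4.3) were impossible, the Hahn–Banach theorem would give a functional $\tau$ that is nonnegative on $\mathcal C$, equals one at $I$, and is nonpositive on the left side of (4.3). It would be a tracial state, contradicting (4.4).

Finally, enumeration of subspaces with rational bases gives upper bounds that converge to $\gamma_n(f,g)$. For rational $\gamma$ and a given degree, the existence of (4.3) is a semidefinite feasibility problem with rational data, and is decidable. Each such identity proves $\gamma\le\gamma_n(f,g)$. Enumeration of $\gamma$ and of the degree therefore gives lower bounds that also converge. ∎

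The restriction to $S$ and $E$ matters. For arbitrary polynomials in arbitrarily many projections, the existence of such certificates amounts to Connes' embedding conjecture, cf. [12], which is false [11].

The slope $\kappa=1$ gives a result on two arbitrary operators.

**COROLLARY 4.6.** *Let $A$ and $B$ be self-adjoint elements of a tracial algebra. There are uniformly bounded Hermitian matrices $A_p,B_p$ such that, for all real $x,y$, the eigenvalue distribution of $xA_p+yB_p$ tends weakly to the spectral distribution of $xA+yB$.*

*Proof.* With $L=(A-iB)/2$, the function $\log\Delta(\mu I-tL-t^{-1}L^*)$ is a potential of slope one. Lemma 4.3 gives matrices with the required limits. Replace by zero the eigenvalues of $A_p$ and $B_p$ whose moduli exceed $\|A\|+1$ and $\|B\|+1$, respectively. The relative rank of this change tends to zero, so the limits are preserved. ∎

Taking only $A$, $B$ and $A+B$, we recover the validity of Horn's eigenvalue inequalities in finite factors [2].

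## 5. An application to two subdomains and a coarse space.

We return to finite dimensions, with $\dim H=m$. Let $d_*$ be the sum of all the $d_i$ except the two largest. For two subdomains and a smaller coarse space, $d_*$ is the dimension of the coarse space. Put

$$\chi(\mu)=\det\big(S+(\mu-1)I\big),\qquad\check\chi(\mu)=(-1)^m\chi(-\mu).$$

**THEOREM 5.1.** *(i) If $\mathbb F=\mathbb R$ and $d_*\le1$, then*

$$\det(t^2I-E)=\frac{t^{m-1}}4\Big((1+t)^2\chi(t)-(1-t)^2\check\chi(t)\Big).$$

*(ii) If $\mathbb F=\mathbb R$ and $d_*\le2$, then the eigenvalue lists of $S$ and $E$ determine $F$, and hence the eigenvalues of $E_\omega$ for all $\omega$.*

*(iii) Among all systems of subspaces with given dimensions, the eigenvalue list of $S$ determines that of $E$ if and only if $d_*=0$, or $\mathbb F=\mathbb R$ and $d_*=1$.*

*Proof.* Consider

$$p(\mu,t)=t^{-m}F(t\mu,t^2)=\det(\mu I+tL+t^{-1}L^*)=\sum f_{kj}\,\mu^{m-k}t^{2j-k}.$$

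Condition (N) gives $2j-k\ge-d_*$, and the symmetry $f_{k,k-j}=\overline{f_{kj}}$ gives $2j-k\le d_*$. Also $p(\cdot,1)=\chi$, $p(\cdot,-1)=\check\chi$, and $\det(t^2I-E)=t^mp(t,t)$.

In the real case, $p$ is a polynomial of degree at most $d_*$ in $y=(t+t^{-1})/2$. For $d_*\le2$, therefore,

$$p(\mu,t)=\frac{1+y}2\,\chi(\mu)+\frac{1-y}2\,\check\chi(\mu)+(y^2-1)A(\mu), \tag{5.1}$$

where the polynomial $A$ vanishes if $d_*\le1$. Setting $\mu=t$ proves (i). It also determines $A$ from the two spectra, which proves (ii).

If $d_*=0$, then $p=\chi$ over either field. Together with (i), this proves sufficiency in (iii). For necessity, Corollary 3.5 allows us to assume $d_1\ge\dots\ge d_n$. For small real $\varepsilon$, take

$$\begin{aligned}
F&=\lambda^{m-3}\big(\lambda^3-z\lambda/4-i\varepsilon z(z-1)\big)&&\text{if }\mathbb F=\mathbb C,\ d_3\ge1,\\
F&=\lambda^{m-6}\big((\lambda^3-z\lambda/4)^2+\varepsilon^2z^2(z-1)^2\big)&&\text{if }\mathbb F=\mathbb R,\ d_3\ge2,\\
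F&=\lambda^{m-4}\big((\lambda^2-z/4)(\lambda^2-z/9)+\varepsilon z(z-1)^2\big)&&\text{if }\mathbb F=\mathbb R,\ d_4\ge1.
\end{aligned}$$

These cases cover all the remaining dimensions. Under $\lambda=t\mu$, $z=t^2$ with $|t|=1$, the first and third brackets become powers of $t$ times small real perturbations of polynomials with simple real roots. The second bracket is the product of the first one for $\varepsilon$ and for $-\varepsilon$. Thus (R) holds, and (N) and (P) are immediate.

By Theorem 3.4, these are spectral polynomials. In each case, $F(\lambda,1)$ is independent of $\varepsilon$, while $F(z,z)$ is not. ∎

Thus, for real problems, an exact formula linking the additive and multiplicative spectra survives the addition of one coarse vector to two subdomains. With two coarse vectors, the additive spectrum no longer determines the multiplicative one. Formula (5.1) then supplies the only candidate for $F$, so Corollary 3.5 becomes a direct test on the two lists.
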